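# The complexity of sampling spatial neighbourhoods from their posterior distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for areal data depend on a neighbourhood structure that is rarely known. Enright, Lee, Meeks, Pettersson and Sylvester showed that optimising a pseudo-likelihood over such structures is NP-hard, and proposed enumerating the optima to describe the uncertainty. We study the full Bayesian task: sampling the structure from its exact posterior, and approximating the marginal likelihood.

Our main result is a sharp threshold in the number $T$ of observed periods. It concerns the Gaussian simultaneous autoregressive model with dependence parameter $\rho\in(0,1)$, in which each region selects a nonempty set of its neighbours, not necessarily reciprocally, under a uniform prior. On graphs of bounded degree, both tasks take polynomial time for every $\rho$ if $T\le2$. If $T\ge3$ and $\rho$ is close enough to one, neither does unless NP = RP. When $\rho$ is part of the input, hardness holds on planar graphs of maximum degree four. As $T$ grows, the boundary between easy and hard values of $\rho$ has order $T^{-1/2}$.

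For undirected subgraphs under the proper conditional autoregressive model, we solve both tasks on all graphs, given two periods, or one period and a conjugate prior. The running time is polynomial in the input size and $1/(1-\rho)$.

## 1 Introduction

Data on disease, crime or economic activity are often recorded for $n$ regions over $T$ periods. Dependence between the regions is usually described by the graph of shared borders. Some borders separate very different populations, so it is natural to let the data decide which edges to keep.

Lee, Meeks and Pettersson [10] do this by maximising a pseudo-likelihood over spanning subgraphs without isolated vertices. Enright et al. [5] proved that this problem is NP-hard on planar graphs. They also stressed that a single estimate ignores the uncertainty in the graph, and gave parameterised algorithms that list all optimal subgraphs.

A list of optima is only a partial answer, since it omits every subgraph that is almost optimal. The Bayesian description of the uncertainty is the posterior distribution. Markov chains for such posteriors are used for both conditional autoregressive (CAR) models [11] and simultaneous autoregressive (SAR) models [9]. To our knowledge, the complexity of sampling neighbourhoods in the SAR and proper CAR models has not been determined. The difficulty is that the exact likelihood contains a determinant, which couples the choices made at all regions.

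### 1.1 Our contribution

In the SAR model we let each region select its own neighbours, as Krisztin and Piribauer [9] do. The likelihood then involves the neighbourhood discrepancy of [5], with the average over neighbours multiplied by $\rho$. We prove the following for a uniform prior and graphs of bounded degree. Here $\rho_0<1$ and $C$ are absolute constants.

| Periods | Dependence | Sampling and marginal likelihood |
|---|---|---|
| $T\le2$ | every $\rho\in(0,1)$ | polynomial time |
| $T\ge3$ | $T\rho^2\le1/2$ | polynomial time |
| $T\ge3$ | $\rho\ge\rho_0$ or $T\rho^2\ge C$ | not polynomial time unless NP = RP |

Thus a hard range of $\rho$ exists exactly when $T\ge3$. If $\rho$ is part of the input, the same threshold in $T$ holds on planar graphs of maximum degree four.

The main new ingredient is a gadget that we call a *gear*. It is a long cycle whose vertices must all look clockwise or all look anticlockwise. This agreement is enforced by the determinant alone, and it needs $T>2$. The matching algorithm for $T=2$ is a short reduction to mixed discriminants, which Chen and Liu [4] recently showed how to approximate.

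We also treat the undirected subgraphs of [5] under the exact likelihood of the proper CAR model. We give a sampler on all graphs for two periods, or for one period with a conjugate prior. Its running time is polynomial in the input size and $1/(1-\rho)$. The proof uses McQuillan's windability method [13] and the recent approximation scheme for perfect matchings [12, 16].

There are several related results on determinantal weights. Meilă and Jaakkola [14] average over tree-structured models with a single determinant, in the same spirit as our algorithm for $T=1$. Anari et al. [2] sample determinantal point processes raised to powers at most one. In their setting each choice is a rank-one update, whereas an edge in the proper CAR model has rank two. Ohsaka and Matsuoka [15] prove inapproximability for products of three freely chosen determinantal point processes. Our reduction has only one matrix available, and it must come from a random walk on the selected neighbourhoods.

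### 1.2 Paper outline

Section 2 defines the problems and recalls two facts about determinants. Section 3 proves hardness. Sections 4 and 5 give the algorithms for the SAR and CAR models, and Section 6 discusses what remains open.

## 2 Background

### 2.1 Notation and definitions

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices, none of them isolated. A *system* $N$ assigns to each vertex $v$ a nonempty set $N(v)\subseteq N_G(v)$. The matrix $W_N$ has entry $1/|N(v)|$ in position $(v,u)$ if $u\in N(v)$, and zero otherwise.

As in [5], a spanning subgraph $H$ is *valid* if it has no isolated vertex. We write $D_H$ and $A_H$ for its degree and adjacency matrices. For a matrix $A$, we write $A[S]$ for the principal submatrix on $S$.

Each problem below assigns positive weights to a set of states. The posterior is proportional to these weights, and their sum $Z$ is the marginal likelihood up to a factor independent of the data values. An *FPRAS* estimates $Z$ to relative error $\varepsilon$ with probability at least $3/4$. A *sampler* returns a state whose law is within total variation distance $\varepsilon$ of the posterior. Both must run in time polynomial in the input size and $1/\varepsilon$.

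A problem is *tractable* if it has both an FPRAS and a sampler. It is *intractable* if the existence of either implies NP = RP. We use the standard equivalence of the two tasks for families of weights that are closed under fixing a binary choice [8].

### 2.2 The sampling problems

The data are a function $f:V\to\mathbb Q^T$, whose coordinates $f_1,\dots,f_T$ are independent observations. The parameter $\rho\in(0,1)$ is rational. The precision $\kappa$ is unknown and has prior density proportional to $\kappa^{a/2-1}e^{-b\kappa/2}$, for fixed positive integers $a$ and $b$. Put $k=(nT+a)/2$.

In the SAR model, $(I-\rho W_N)f_t$ is a centred Gaussian vector with covariance $\kappa^{-1}I$. Define the *residual*
$$\operatorname{res}(v,S)=f(v)-\frac{\rho}{|S|}\sum_{u\in S}f(u).$$
Taking $N$ uniform and integrating out $\kappa$ gives the following problem.

> **SAR Posterior**
>
> *Input:* A graph $G$ and data $f$.
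>
> *States and weights:* Each system $N$ has weight
> $$\det(I-\rho W_N)^T\Big(b+\sum_{v\in V}\|\operatorname{res}(v,N(v))\|^2\Big)^{-k}.$$

Here $T$ is fixed, and so is $\rho$ unless we say otherwise.

In the proper CAR model, $f_t$ is a centred Gaussian vector with precision matrix $\kappa Q_H$, where $Q_H=D_H-\rho A_H$. This matrix is positive definite exactly when $H$ is valid. We consider $T=2$ with a uniform prior on valid subgraphs, and $T=1$ with the conjugate prior proportional to $(\det Q_H)^{1/2}$. Both give the following problem.

> **CAR Posterior**
>
> *Input:* A graph $G$, data $f$ with $T\in\{1,2\}$, and $\rho$.
>
> *States and weights:* Each valid subgraph $H$ has weight
> $$\det(Q_H)\Big(b+\sum_{uv\in E(H)}c_{uv}\Big)^{-k},$$
> where $c_{uv}=\|f(u)\|^2+\|f(v)\|^2-2\rho\langle f(u),f(v)\rangle\ge0$.

### 2.3 Determinants and random arrows

Let $P$ be a nonnegative square matrix with row sums at most one. Let each index $u$ independently draw an *arrow* to $v$ with probability $P(u,v)$, and draw no arrow with the remaining probability. A loop counts as a cycle. The next lemma is the form of the matrix-tree theorem associated with cycle popping [17].

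**Lemma 2.1.** *The probability that no cycle of arrows lies inside $S$ is $\det(I-P)[S]$.*

*Proof.* Distinct cycles of arrows are vertex-disjoint. By inclusion–exclusion, the probability is a sum over families of disjoint cycles in $S$. A family of $j$ cycles contributes $(-1)^j$ times the product of its entries of $P$. This is the permutation expansion of the determinant. ∎

In particular, $(1-\rho)^n\le\det(I-\rho W_N)\le1$.

Now suppose that all row sums are less than one, and view $P$ as a random walk that may be killed at each step. For a set $D$ of indices with complement $O$, put
$$P^D=P_{DD}+P_{DO}(I-P_{OO})^{-1}P_{OD}.$$
Then $P^D(x,y)$ is the probability that the walk from $x$ makes its next visit to $D$ at $y$. Schur's determinant formula gives
$$\det(I-P)[O\cup S]=\det(I-P)[O]\cdot\det(I-P^D)[S]\qquad(S\subseteq D).\tag{1}$$

## 3 Hardness for three or more periods

In this section we prove the following two theorems.

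**Theorem 3.1.** *There are absolute constants $\rho_0<1$, $C$ and $\Delta_0$ with the following property. If $T\ge3$, and either $\rho\ge\rho_0$ or $T\rho^2\ge C$, then SAR Posterior is intractable on graphs of maximum degree at most $\Delta_0$.*

**Theorem 3.2.** *Let $T\ge3$, and let $\rho$ be part of the input, with $1/(1-\rho)$ an integer written in unary. Then SAR Posterior is intractable on planar graphs of maximum degree four.*

We reduce from two problems about the independent sets of a graph $G_0$ with $n_0$ vertices.

* For some constant $c>0$, it is NP-hard to approximate the independence number $\alpha$ within additive error $cn_0$ on cubic graphs. This follows from APX-hardness [1] and the bound $\alpha\ge n_0/4$.
* For every sufficiently large integer $\lambda$, the sum of $\lambda^{|J|}$ over independent sets $J$ has no FPRAS on planar graphs of maximum degree at most four, unless NP = RP [6].

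### 3.1 Simulating independent sets

We say that an instance *$(\lambda,\eta)$-simulates* $G_0$ if there are a map $N\mapsto J(N)$ to independent sets of $G_0$ and a number $\Lambda>0$, both efficiently computable, with the following property. For every independent set $J$, the systems with $J(N)=J$ have total weight within a factor $e^{\eta n_0}$ of $\Lambda\lambda^{|J|}$.

Fix an even integer $\lambda_*$ with $\ln\lambda_*\ge2/c$, large enough for the result of [6].

**Lemma 3.3.** *A class of instances is intractable if either of the following holds.*

1. *For every cubic $G_0$, we can construct in polynomial time an instance in the class that $(\lambda_*,1/10)$-simulates $G_0$.*
2. *For every planar $G_0$ of maximum degree at most four and every $\eta\in(0,1)$, we can construct an instance in the class that $(\lambda_*,\eta)$-simulates $G_0$, in time polynomial in $n_0$ and $1/\eta$.*

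*Proof.* In the first case,
$$\lambda_*^\alpha e^{-n_0/10}\le Z/\Lambda\le\lambda_*^\alpha2^{n_0}e^{n_0/10}.$$
So an estimate of $Z$ within a factor two determines $\alpha$ within $cn_0$. Also, the posterior probability that $|J(N)|\le\alpha-cn_0$ is at most $2^{n_0}e^{n_0/5}\lambda_*^{-cn_0}\le e^{-n_0}$, so a sampler does the same. Either algorithm gives NP $\subseteq$ BPP, and hence NP = RP.

In the second case, take $\eta$ to be a small multiple of $\varepsilon/n_0$. An FPRAS for $Z$ gives one for $\sum_J\lambda_*^{|J|}$. A sampler for the posterior gives a sampler for independent sets with weights $\lambda_*^{|J|}$. This also yields an FPRAS [8], since the class of graphs is closed under vertex deletion. ∎

In our constructions only the first coordinate of $f$ is nonzero, so we treat $f$ as real-valued. Call a system *exact* if every vertex of degree at least two in $G$ has residual zero. The next lemma lets us disregard all other systems.

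**Lemma 3.4.** *Suppose that the degrees and $|f|$ are bounded by constants, and that an exact system exists. Suppose also that every nonzero residual at a vertex of degree at least two has absolute value at least one. By adding isolated edges, polynomially many in $n$, $\log(1/\varepsilon)$ and $\log(1/(1-\rho))$, we can ensure that:*

* *the weight of each exact system is a common computable constant times its original value of $\det(I-\rho W_N)^T$, and*
* *all other systems together weigh at most $\varepsilon$ times the lightest exact system.*

*Proof.* A leaf has only one choice. So all exact systems have the same sum of squared residuals $c_0=O(n)$, and every other system has sum at least $c_0+1$.

Add $s$ isolated edges with data zero. This multiplies every determinant by $(1-\rho^2)^s$, leaves the residual sums unchanged, and increases $k$ by $sT$. There are $2^{O(n)}$ systems, so the ratio in the second claim is at most
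$$2^{O(n)}(1-\rho)^{-nT}\Big(1+\frac1{b+c_0}\Big)^{-sT}.$$
This is at most $\varepsilon$ for some polynomially bounded $s$. ∎

### 3.2 The gear construction

The idea is as follows. Consider a cycle of length $L$ in which each vertex points to one of its two neighbours, and a walk leaves the cycle with probability $\delta$ at each step. The cycle can interact strongly with its surroundings once $L$ is somewhat larger than $1/\delta$. Reversing an interval creates two vertices that point at each other, which costs a factor of about $\delta^T$. There are about $L^2$ intervals, so reversals are negligible when $L^2\delta^T$ is small. These two requirements are compatible when $T>2$.

Fix $T\ge3$, and put $\lambda=\lambda_*$ and $h=\lambda^{-1/T}$. Implied constants in this subsection depend only on $T$. Let $\gamma$ be the reciprocal of a sufficiently large integer, suppose that $1-\gamma^8\le\rho<1$, and put
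$$\ell=\gamma^{-2},\qquad M=\lceil(\ell+1)\ln(1/\gamma)\rceil.$$
We will choose a further positive integer $M'\le M$ later.

Let $G_0$ have maximum degree at most four. For each vertex $u$ of $G_0$ we create a cycle, the *gear* of $u$. Reading clockwise, it consists of:

* for each edge $uv$, a run of $M$ *vents*, an *inlet* $i_{uv}$, and a run of $M$ *outlets* that *feed* the inlet $i_{vu}$ on the gear of $v$;
* a run of $M$ vents, a run of $M'$ outlets that feed $i_u$, an inlet $i_u$, and a run of $M$ or $M+1$ vents, chosen so that the cycle has even length.

Every gear vertex $x$ is the start of a new path $x=y_0,y_1,\dots,y_\ell$. We call this path the *valve* of $x$, and $y_\ell$ its *tip*. For each run of outlets, join their tips in clockwise order. Then join the last tip to the vertex $y_1$ in the valve of the inlet that they feed. We call the resulting path a *collector*.

The vertices defined so far form the *core*, which has maximum degree three. To complete $G$, attach a leaf $v^\circ$ to every core vertex $v$.

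If $G_0$ is planar, then so is $G$, provided the blocks of each gear follow the order of the edges in an embedding of $G_0$. To see this, draw all valves outwards. Along an edge $uv$, the clockwise directions of the two gears are opposite. The outlets of each gear therefore face the inlet of the other, and the two collectors do not cross. The collector feeding $i_u$ joins consecutive valves.

Each core vertex has one or two *targets*:

* for a gear vertex, $y_1$ together with either one of its two neighbours on the gear;
* for a valve vertex $y_j$ with $0<j<\ell$, the set $\{y_{j-1},y_{j+1}\}$;
* for the tip of an outlet, the next vertex of its collector;
* for any other tip, the empty set.

**Lemma 3.5.** *There are data satisfying the hypotheses of Lemma 3.4 for which a system is exact if and only if every core vertex selects its leaf together with one of its targets.*

*Proof.* Colour each gear alternately with colours 1 and 2. Greedily colour the other core vertices with colours $3,\dots,12$, so that any two at distance at most two differ. A core vertex and its core neighbours then have distinct colours, except that the two gear neighbours of a gear vertex share a colour.

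Give a core vertex of colour $j$ the value $100^j$. If $A$ is a target of $v$, put
$$f(v^\circ)=(|A|+1)f(v)/\rho-\sum_{u\in A}f(u).$$
This does not depend on which target is used.

Let $S$ be a set of core neighbours of $v$. Multiply the residuals of $S\cup\{v^\circ\}$ and of $S$ (if nonempty) by the size of the set, and divide by $\rho$. We obtain, respectively,
$$\frac{|S|-|A|}{\rho}f(v)+\sum_{u\in A}f(u)-\sum_{u\in S}f(u)\qquad\text{and}\qquad\frac{|S|}{\rho}f(v)-\sum_{u\in S}f(u).$$
Each is a combination of distinct powers of 100. As $\rho\ge1/2$, each nonzero coefficient has absolute value between 1 and 6. All coefficients vanish precisely in the first expression with $S$ a target. Otherwise the highest power dominates, so the expression has absolute value at least 90 and the residual has absolute value at least $90/8$. ∎

An exact system is thus a choice of direction at every gear vertex. We next eliminate all the other vertices.

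**Lemma 3.6.** *There is a number $p=1-\delta$, computable from $\ell$ and $\rho$, with*
$$\frac1{\ell+1}\le\delta\le\frac{1+\gamma}{\ell+1}$$
*and the following property. For exact systems, $\det(I-\rho W_N)$ is a common computable constant times the probability $\Phi(N)$ that the following independent arrows contain no cycle.*

* *Each gear vertex draws a* track arrow*, to its selected gear neighbour, with probability $p$.*
* *An outlet that draws no track arrow draws a* jump *to the inlet it feeds, with conditional probability at least $1-3\gamma$.*
* *No other arrows are drawn.*

*Proof.* Apply (1) with $P=\rho W_N$ and $D$ the set of gear vertices. The factor $\det(I-P)[O]$ does not depend on $N$.

Before it visits another gear vertex, a walk from $x\in D$ can return to $x$ only through its leaf or through its valve without reaching the tip. So $r=P^D(x,x)$ depends only on $\ell$ and $\rho$. Dividing each row of $I-P^D$ by $1-r$ gives $I-P'$, where $P'(x,\cdot)$ is the law of the first gear vertex other than $x$ that the walk visits. The walk leaves directly along the gear with probability $p=\rho/(3(1-r))$. Its only other route is through a collector. By Lemma 2.1, it remains to estimate these probabilities.

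First ignore killing. The leaves only delay the walk. By the gambler's ruin formula, the walk reaches the tip of $x$ before the selected gear neighbour with probability $1/(\ell+1)$. From the tip of an outlet, it follows the collector and then reaches the inlet with probability $1-1/\ell$. It never leaves any other tip, except to visit the attached leaf.

The expected time to reach another gear vertex or such a trapping tip is $O(\ell^2+M)=O(\gamma^{-4})$. Killing therefore decreases the probability of each outcome by $O(\gamma^4)$, which is at most $\gamma/(\ell+1)$. This gives the bounds on $\delta$. It also shows that a jump has probability at least $(1-2\gamma)/(\ell+1)\ge(1-3\gamma)\delta$. ∎

Note that $\delta\le\gamma$ and $p^M\le\gamma<h$. Let $M'$ be the least integer with $p^{M'}\le h$. Then $1\le M'\le M$ and $p^{M'}\ge h-\gamma$.

Call a gear *on* if all its vertices point clockwise, *off* if they all point anticlockwise, and *mixed* otherwise. A *facing pair* consists of two consecutive gear vertices that point at each other.

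**Lemma 3.7.** *Suppose that an exact system $N$ has $s$ off gears and $j$ facing pairs in total. Let $F$ be the set of edges of $G_0$ whose two gears are both on. Then*
$$\Phi(N)\le(2\delta)^j(h+4\gamma)^s(10\gamma)^{|F|}.$$

*Proof.* We describe three kinds of event, each of which creates a cycle.

A facing pair draws both its track arrows with probability $p^2\ge1-2\delta$.

In an off gear, $i_u$ points into the $M'$ outlets that feed it. There is a cycle if $i_u$ draws its track arrow and the first of these outlets without a track arrow exists and jumps. This has probability at least $p(1-p^{M'})(1-3\gamma)\ge1-h-4\gamma$.

For $uv\in F$, the inlet $i_{uv}$ points into the outlets feeding $i_{vu}$, and conversely. These vertices contain a cycle with probability at least $\big(p(1-p^M)(1-3\gamma)\big)^2\ge1-10\gamma$.

All these events depend on disjoint sets of vertices, so they are independent. ∎

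**Lemma 3.8.** *If no gear is mixed and the on gears form an independent set $J$, then*
$$\Phi(N)\ge(1-\gamma)^{10n_0}(h-\gamma)^{n_0-|J|}.$$

*Proof.* Require that every run of vents, and every run of outlets feeding another gear, contains a vertex without a track arrow. There are at most $10n_0$ such runs. Require also that, in each off gear, all the outlets feeding $i_u$ draw track arrows. These requirements are independent, and they hold together with at least the stated probability.

We claim that they exclude all cycles. Any cycle contains an inlet, since it either uses a jump or goes round a whole gear. From an inlet of an off gear, the arrows stop at or before the end of the next run of vents. The same holds for the inlet $i_u$ of an on gear. From an inlet $i_{uv}$ of an on gear, the arrows either stop or jump to $i_{vu}$, which lies on an off gear. So no inlet lies on a cycle. ∎

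**Lemma 3.9.** *After applying Lemma 3.4 with $\varepsilon=\gamma$, the instance $(\lambda,O(\gamma))$-simulates $G_0$.*

*Proof.* For exact $N$, let $J(N)$ be the set of on gears that have no on neighbour. Map all other systems to the empty set. By Lemmas 3.4 and 3.6, it suffices to show that
$$\sum_{N\text{ exact},\ J(N)=J}\Phi(N)^T=\lambda^{|J|-n_0}e^{\pm O(\gamma n_0)}\tag{2}$$
for every independent set $J$. The lower bound follows from Lemma 3.8, as $h^T=1/\lambda$.

For the upper bound, let $L=O(\gamma^{-2}\ln(1/\gamma))$ be the greatest length of a gear. A mixed gear with $j$ facing pairs has $2j$ changes of direction, so there are at most $2L^{2j}$ such states. Since $T\ge3$,
$$\beta:=\sum_{j\ge1}2L^{2j}(2\delta)^{Tj}=O(L^2\delta^3)=O\big(\gamma^2\ln^2(1/\gamma)\big)=O(\gamma).$$

An exact system with $J(N)=J$ is determined by $F$, the set of mixed gears, and their states. If $t$ gears are mixed, then at least $n_0-|J|-2|F|-t$ are off. As $G_0$ has at most $2n_0$ edges, Lemma 3.7 bounds the left side of (2) by
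$$e^{O(\gamma n_0)}\,\lambda^{|J|-n_0}\,(1+10\gamma\lambda^2)^{2n_0}\,(1+\lambda\beta)^{n_0}.$$
This proves (2). ∎

### 3.3 Many periods

When $T\rho^2$ is large, cycles of length two already interact strongly, and no gears are needed.

**Lemma 3.10.** *There is an absolute constant $C$ such that, for fixed $T$ and $\rho$ with $T\rho^2\ge C$, every cubic graph $G_0$ can be $(\lambda_*,1/10)$-simulated in polynomial time by an instance of maximum degree $\lambda_*/2+4$.*

*Proof.* Write $\lambda=\lambda_*$. Attach to each vertex $v$ of $G_0$ new neighbours $z_0,\dots,z_{\lambda/2}$, and give each $z_i$ its own leaf $z_i^\circ$. Colour $G_0$ with colours $1,\dots,10$ so that vertices at distance at most two differ. Let $B$ be a large integer depending on $\rho$. If $v$ has colour $j$, put
$$f(v)=B^j,\qquad f(z_0)=\frac{f(v)}\rho,\qquad f(z_i)=\frac{4f(v)}\rho-\sum_{u\in N_{G_0}(v)}f(u)\quad(i\ge1),$$
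and put $f(z_i^\circ)=f(z_i)/\rho$ for every $i$.

Each residual is one of finitely many polynomials in $B$ with no constant term. For large $B$, those that are not identically zero have absolute value at least one.

The only set with residual zero at $z_i$ is $\{z_i^\circ\}$. Suppose that $v$ selects $A\subseteq N_{G_0}(v)$ together with $t$ of the vertices $z_i$ with $i\ge1$. The coefficient of $f(u)$ in its residual, for $u\in N_{G_0}(v)$, is proportional to $\mathbf 1[u\in A]-t$. So the sets with residual zero at $v$ are:

* the set $\{z_0\}$, which we call *off*;
* the $\lambda$ sets consisting of $N_{G_0}(v)$, one $z_i$ with $i\ge1$, and possibly $z_0$, which we call *on*.

Define $F$ and $J(N)$ as before. In an exact system, a walk that leaves $G_0$ never returns. Hence $\det(I-\rho W_N)$ is a constant times the probability $\Phi(N)$ that no cycle of arrows lies in $G_0$.

If $F$ is empty then $\Phi(N)=1$. In general $F$ contains a matching of size at least $|F|/5$, and each edge of this matching carries a 2-cycle with probability at least $\rho^2/25$. So $\Phi(N)^T\le e^{-C|F|/125}$, and
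$$\lambda^{|J|}\le\sum_{N\text{ exact},\ J(N)=J}\Phi(N)^T\le\lambda^{|J|}\big(1+\lambda^2e^{-C/125}\big)^{2n_0}.$$
Take $C$ large and apply Lemma 3.4. ∎

We can now prove both theorems.

*Proof of Theorem 3.1.* The case $T\rho^2\ge C$ follows from Lemmas 3.3 and 3.10. In particular, this covers all $\rho\ge1/2$ when $T\ge4C$.

For the finitely many $T$ with $3\le T<4C$, choose one constant $\gamma$ so small that the error $O(\gamma)$ in Lemma 3.9 is at most $1/10$. Lemma 3.3 then applies to every $\rho\ge\rho_0:=1-\gamma^8$. We may take $\Delta_0=\lambda_*/2+4$. ∎

*Proof of Theorem 3.2.* Given a planar $G_0$ and $\eta$, take $\gamma$ to be a small multiple of $\eta$ with $1/\gamma$ an integer, and put $\rho=1-\gamma^8$. The gear instance is planar, has maximum degree four, and can be built in time polynomial in $n_0$ and $1/\eta$. Apply Lemmas 3.9 and 3.3. ∎

## 4 Algorithms for the SAR model

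In this section we show that the bound $T\ge3$ is best possible, and that the bound $T\rho^2\ge C$ is best possible up to the constant.

**Theorem 4.1.** *Fix $T$, and suppose that $T\le2$ or $T\rho^2\le1/2$. Then SAR Posterior is tractable on graphs of bounded degree. It is tractable on all graphs if the data are integers written in unary. In both cases $\rho$ may be part of the input.*

### 4.1 Removing the unknown precision

We first replace the factor with exponent $-k$ by a short mixture of products.

**Lemma 4.2.** *Let $X\ge b$ and $0<\gamma<1$. In time polynomial in $s$, $k$, $\log X$ and $1/\gamma$, we can find positive rationals $\alpha_j$ and efficiently computable rational-valued functions $u_j$ into $(0,1]$ such that*
$$\sum_j\alpha_j\prod_{i=1}^su_j(c_i)=e^{\pm O(\gamma)}\Big(b+\sum_{i=1}^sc_i\Big)^{-k}$$
*for all nonnegative rationals $c_i$ with $b+\sum_ic_i\le X$.*

*Proof.* Put $x=b+\sum_ic_i\in[1,X]$ and $\theta=1+\gamma/k$. Split the integral $\Gamma(k)x^{-k}=\int_0^\infty\kappa^ke^{-\kappa x}\,d\kappa/\kappa$ at the powers of $\theta$. Since $\kappa^k$ increases and $e^{-\kappa x}$ decreases, the integral is within a factor $\theta^k\le e^\gamma$ of
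$$\ln\theta\sum_{j\in\mathbb Z}\theta^{jk}e^{-\theta^jb}\prod_ie^{-\theta^jc_i}.$$
The terms decay geometrically as $j\to-\infty$ and doubly exponentially as $j\to\infty$. So we may keep polynomially many of them, with additive error at most $\gamma X^{-k}$.

The remaining coefficients are at most exponentially large. We divide them by $\Gamma(k)$, and round them and the factors $e^{-\theta^jc_i}$ upwards to polynomially many binary places. This causes a further additive error of at most $\gamma X^{-k}$. ∎

It is enough to handle each term of the mixture separately. Indeed, we can then estimate the total weight of every term, choose a term in proportion to these estimates, and sample from it. So from now on we consider
$$Z_w=\sum_N\det(I-\rho W_N)^T\prod_vw_v(N(v)),$$
where $w_v(S)$ depends only on $|S|$ and $\sum_{u\in S}f(u)$.

Under either hypothesis of Theorem 4.1, this pair takes polynomially many values. By dynamic programming we can count the sets with each value, even when some neighbours are required and others forbidden. The arguments below all allow such restrictions, so for each case it suffices to give either an FPRAS or a sampler [8].

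### 4.2 One or two periods

Write $r_{v,S}=e_v-\rho\mathbf 1_S/|S|$ for row $v$ of $I-\rho W_N$ when $N(v)=S$. We use the following result of Chen and Liu [4, Corollary C.13]. Given rational positive semidefinite $n\times n$ matrices $A_1,\dots,A_n$, there is an FPRAS for their mixed discriminant. Up to normalisation, this is the coefficient of $z_1\cdots z_n$ in $\det\sum_iz_iA_i$.

**Lemma 4.3.** *If $T=1$, then $Z_w$ can be computed exactly in polynomial time. If $T=2$, then it has an FPRAS.*

*Proof.* The determinant is linear in each row. So for $T=1$, $Z_w$ is the determinant of the matrix with rows $\sum_Sw_v(S)r_{v,S}$.

For $T=2$, put $A_v=\sum_Sw_v(S)r_{v,S}r_{v,S}^{\mathsf T}$. By the Cauchy–Binet formula, $\det\sum_vz_vA_v$ is a sum over choices of $n$ pairs $(v,S)$. Each choice contributes the product of its values $z_vw_v(S)$, times the squared determinant of its vectors. The monomial $\prod_vz_v$ arises exactly when one set is chosen at each vertex, so its coefficient is $Z_w$.

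In both cases the dynamic program computes all the required entries. ∎

### 4.3 Weak dependence

**Lemma 4.4.** *If $T\ge3$ and $T\rho^2\le1/2$, then there is a sampler for the weights in $Z_w$.*

*Proof.* We repeatedly choose a vertex $v$ uniformly and resample $N(v)$ from its conditional law.

For $z\ne v$, let $\varphi_v(z)\le\rho$ be the probability that the walk with matrix $\rho W_N$ from $z$ ever reaches $v$. This does not depend on $N(v)$. By (1) with $D=\{v\}$, the conditional probability of $S$ is proportional to
$$w_v(S)\Big(1-\frac\rho{|S|}\sum_{z\in S}\varphi_v(z)\Big)^T.\tag{3}$$
The second factor lies in $[1/2,1]$, so the update can be performed by rejection sampling from $w_v$.

Let $N$ and $N'$ differ only at $u\ne v$, with hitting probabilities $\varphi$ and $\varphi'$. Put $d_v=\varphi_v(u)-\varphi'_v(u)$. Then $\varphi_v(z)-\varphi'_v(z)$ equals $d_v$ times the probability that the walk from $z$ reaches $u$ before $v$. Hence the logarithm of the ratio of the two weights (3) has constant sign, and absolute value at most
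$$\omega_v=\frac{T\rho|d_v|}{1-\rho^2}.$$

The two conditional laws are therefore within total variation distance $\omega_v/4$. To see this, interpolate the logarithms of the weights linearly. The speed in total variation is half the mean absolute deviation of the log ratio, and that deviation is at most $\omega_v/2$.

The walk survives for $\rho/(1-\rho)$ steps in expectation, so $\sum_{v\ne u}|d_v|\le2\rho/(1-\rho)$. As $\rho^2\le1/6$, we obtain
$$\sum_{v\ne u}\frac{\omega_v}4\le\frac{T\rho^2}{2(1-\rho)(1-\rho^2)}<\frac23.$$
An update at $u$ removes the disagreement. By path coupling [3], the chain mixes in $O(n\log(n/\varepsilon))$ steps. ∎

Theorem 4.1 follows from Lemmas 4.2, 4.3 and 4.4.

## 5 Undirected subgraphs and the CAR model

We now return to valid undirected subgraphs. No restriction on the degrees or the data is needed.

**Theorem 5.1.** *CAR Posterior has an approximation scheme and a sampler on all graphs, each running in time polynomial in the input size, $1/\varepsilon$ and $1/(1-\rho)$.*

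We use the FPRAS for counting perfect matchings in general graphs [16], [12, Theorem 1.1]. It extends to nonnegative rational weights by clearing denominators and replacing each edge by a standard gadget of size logarithmic in its weight.

### 5.1 An expansion over matchings

By Lemma 4.2, it suffices to consider weights $\det(Q_H)\prod_{e\in E(H)}w_e$. Put $q_e=w_e/(1+w_e)$. Up to a known factor, the total weight is $\mathbb E\det Q_H$, where $H$ contains each edge $e$ independently with probability $q_e$. Invalid subgraphs contribute zero.

We will approximate this expectation for all rational $q\in[0,1]^E$. This also gives a sampler, since an edge can be fixed by setting $q_e\in\{0,1\}$.

Put $s_v=\sum_{e\ni v}q_e$. We may assume that every $s_v$ is positive, as otherwise the expectation is zero. For each edge $uv$, put
$$P(u,v)=\frac{\rho q_{uv}}{s_u},\qquad\lambda_{uv}=\frac{(1-\rho^2)q_{uv}(1-q_{uv})}{s_us_v},$$
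and let all other entries of $P$ be zero. For $R\subseteq V$, let $m(R)$ be the total $\lambda$-weight of the perfect matchings of $G[R]$, and let $g(R)=\det(I-P)[V\setminus R]$.

The rows of $P$ sum to $\rho$, so (1) gives
$$(1-\rho)\,g(R\cup\{v\})\le g(R)\le g(R\cup\{v\}).\tag{4}$$

Sums of Laplacian minors over matchings, similar to the next one, also occur in the counting of forests [19].

**Lemma 5.2.** *We have $\mathbb E\det Q_H=Y\prod_vs_v$, where $Y=\sum_{R\subseteq V}m(R)g(R)$.*

*Proof.* For $e=uv$, let $B_e$ be the matrix whose only nonzero block is $\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$, on $\{u,v\}$. Put $Q(x)=\sum_ex_eB_e$. The polynomial $\det Q(x)$ has degree at most two in each variable, so
$$\mathbb E\det Q_H=\prod_e\Big(1+\tfrac12q_e(1-q_e)\,\partial_e^2\Big)\det Q(x)\,\Big|_{x=q}.$$
By Laplace expansion, $\frac12\partial_{uv}^2\det Q(x)=(1-\rho^2)\det Q(x)[V\setminus\{u,v\}]$. This minor has degree at most one in the variable of any other edge meeting $u$ or $v$. So only matchings $\mathcal M$ contribute, and the expectation equals
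$$\sum_{\mathcal M}\det Q(q)[V\setminus V(\mathcal M)]\prod_{e\in\mathcal M}(1-\rho^2)q_e(1-q_e).$$
Finally, substitute $Q(q)=\operatorname{diag}(s)(I-P)$. ∎

### 5.2 Windability

Call a function $F$ on the subsets of $D$ *decomposable* if $F=\sum_\Pi F_\Pi$, where:

* $\Pi$ ranges over the partitions of $D$ into pairs and singletons, and
* each $F_\Pi$ is nonnegative and satisfies $F_\Pi(S)=F_\Pi(S\triangle B)$ for all blocks $B\in\Pi$.

Following McQuillan [13, Definition 2], a function $\psi$ on the subsets of $V$ is *windable* if
$$S\mapsto\psi(A\cup S)\,\psi(A\cup(D\setminus S))$$
is decomposable for all disjoint $A,D\subseteq V$. McQuillan proves that the not-all-equal function $\mathbf 1[\emptyset\ne S\ne D]$ is windable [13, Theorem 4]. Taking $A=\emptyset$ shows that it is decomposable.

**Lemma 5.3.** *The functions $m$ and $g$ are windable. For $m$, only partitions into pairs are needed.*

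*Proof.* The claim for $m$ is the classical switching argument [7]. Superimpose perfect matchings of $A\cup S$ and $A\cup(D\setminus S)$. The ends of the alternating paths partition $D$ into pairs. Switching the matchings along one path toggles its pair in $S$, and preserves both the partition and the product of the weights.

For $g$, put $O=V\setminus(A\cup D)$, and apply (1) to the restriction of $P$ to $O\cup D$. This gives
$$g(A\cup S)\,g(A\cup(D\setminus S))=\big(\det(I-P)[O]\big)^2\det(I-P^D)[D\setminus S]\,\det(I-P^D)[S].$$
Draw arrows on $D$ according to $P^D$. The arrows drawn from $S$ and from $D\setminus S$ are independent. By Lemma 2.1, the product of the last two determinants is therefore the probability that every cycle meets both $S$ and $D\setminus S$.

For fixed arrows, the cycles are disjoint. So the indicator of this event is a product of not-all-equal functions on disjoint sets. Such a product is decomposable, with the vertices outside the cycles as singletons. Averaging over the arrows preserves decomposability. ∎

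### 5.3 Sampling the matched set

Let $\pi(R)=m(R)g(R)/Y$. Consider the Markov chain on the support of $\pi$ that stays put with probability $1/2$. Otherwise it proposes toggling a uniformly random pair of vertices, and accepts with the Metropolis probability. We analyse it by the unwinding technique of [7, 13].

**Lemma 5.4.** *This chain has spectral gap at least $(1-\rho)^4/n^6$.*

*Proof.* Given states $R$ and $R'$, put $A=R\cap R'$, $D=R\triangle R'$ and $S=R\cap D$. Lemma 5.3 gives
$$\pi(R)\pi(R')=Y^{-2}\sum_{\Pi,\Sigma}m_\Pi(S)g_\Sigma(S),$$
where the decompositions depend only on $A$ and $D$.

The pairs of $\Pi$ and $\Sigma$ form alternating paths and cycles on $D$. List the pairs of $\Pi$ component by component, and consecutively within each component, by a rule that depends only on $\Pi$ and $\Sigma$. Let $X_i$ be the union of the first $i$ pairs. Send $Y^{-2}m_\Pi(S)g_\Sigma(S)$ units of flow from $R$ to $R'$ through the states $R\triangle X_i$. If this amount is positive, these states lie in the support of $\pi$, because $m_\Pi(S\triangle X_i)=m_\Pi(S)$.

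We bound the flow through a fixed state $K=R\triangle X_i$. Put $K'=R'\triangle X_i$. The pair $(K,K')$ determines $A$ and $D$. Together with $(\Pi,\Sigma,i)$, it determines $R$ and $R'$.

The set $X_i$ splits at most two blocks of $\Sigma$. So for some $U\subseteq D$ with $|U|\le2$,
$$m_\Pi(S)\,g_\Sigma(S)=m_\Pi(K\cap D)\,g_\Sigma((K\cap D)\triangle U).$$
There are at most $n$ values of $i$ and at most $n^2$ sets $U$. Summing over $\Pi$ and $\Sigma$ and using (4), the flow through $K$ is at most
$$\frac n{Y^2}\sum_{K'}\sum_Um(K)\,m(K')\,g(K\triangle U)\,g(K'\triangle U)\le\frac{n^3\pi(K)}{(1-\rho)^4}.$$

A transition between $K_1$ and $K_2$ has stationary probability at least $\min\{\pi(K_1),\pi(K_2)\}/n^2$. So the congestion is at most $n^5/(1-\rho)^4$, and all paths have length at most $n$. The inverse spectral gap is at most the product of these two quantities [18]. ∎

*Proof of Theorem 5.1.* We start the chain at $R=\emptyset$. Since $g(\emptyset)\ge(1-\rho)^n$, the quantity $\log(1/\pi(\emptyset))$ is polynomially bounded. By Lemma 5.4, polynomially many steps suffice.

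We compute $g$ exactly, and estimate $m$ afresh at each step with the perfect matching FPRAS. Take its relative error and failure probability to be sufficiently small inverse polynomials. The simulated chain can then be coupled with the ideal chain for the whole run, except with any prescribed inverse polynomial probability. Thus we can sample from $\pi$.

To estimate $Y$, let $Y(t)$ be its value when every $\lambda_e$ is multiplied by $t$. Then
$$0\le Y(t)-g(\emptyset)\le\exp\Big(t\sum_e\lambda_e\Big)-1.$$
So $g(\emptyset)$ approximates $Y(t_0)$ for some $t_0$ with $\log(1/t_0)$ polynomially bounded. Increase $t$ from $t_0$ to 1 by factors $\theta\le1+1/n$, in polynomially many stages. Each ratio $Y(\theta t)/Y(t)$ is the expectation of $\theta^{|R|/2}\in[1,e]$ under a distribution that we can sample. Multiplying the sample means gives an estimate of $Y$.

Lemma 5.2 now gives an approximation scheme for $\mathbb E\det Q_H$, and fixing edges one at a time gives a sampler. Lemma 4.2 completes the proof. ∎

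## 6 Discussion and Conclusions

For the SAR model with freely selected neighbours on graphs of bounded degree, the exact posterior can be sampled in polynomial time for every $\rho$ if and only if at most two periods are observed, assuming NP $\ne$ RP. For more periods, tractability is governed by $T\rho^2$, up to constant factors. For undirected valid subgraphs, the exact CAR posterior with two periods can be sampled on every graph, in time polynomial in the input size and $1/(1-\rho)$. By contrast, the pseudo-likelihood of [10] is hard to optimise even on planar graphs [5].

These are worst-case results, and we have not tried to make the algorithms practical. As in [5], we treat the surface $f$ as given, and do not model a further layer of counts.

Several questions remain. We do not know the exact critical value of $\rho$ for $T\ge3$, or whether planar instances are hard for fixed $\rho$. For the CAR model with a uniform prior, our method does not cover $T=1$ or $T\ge3$. Finally, our hard instances use carefully designed data. It would be valuable to know whether the posterior can be sampled efficiently for every $T$ when the data are drawn from the model itself.

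## References

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237, 2000.

[2] N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *STOC*, 2019.

[3] R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. *FOCS*, 1997.

[4] X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

[5] J. Enright, D. Lee, K. Meeks, W. Pettersson and J. Sylvester. The complexity of finding and enumerating optimal subgraphs to represent spatial correlation. arXiv:2010.10314.

[6] L. A. Goldberg, M. Jerrum and C. McQuillan. Approximating the partition function of planar two-spin systems. *J. Comput. System Sci.* 81, 2015.

[7] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Comput.* 18, 1989.

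[8] M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43, 1986.

[9] T. Krisztin and P. Piribauer. A Bayesian approach for estimation of weight matrices in spatial autoregressive models. arXiv:2101.11938.

[10] D. Lee, K. Meeks and W. Pettersson. Improved inference for areal unit count data using graph-based optimisation. *Stat. Comput.* 31, 2021.

[11] D. Lee, A. Rushworth and S. Sahu. A Bayesian localized conditional autoregressive model for estimating the health effects of air pollution. *Biometrics* 70, 2014.

[12] C. Liu and B. Meng. A simplified proof of the FPRAS for counting perfect matchings. arXiv:2610.26803, 2026.

[13] C. McQuillan. Approximating Holant problems by winding. arXiv:1301.2880, 2013.

[14] M. Meilă and T. Jaakkola. Tractable Bayesian learning of tree belief networks. *Stat. Comput.* 16, 2006.

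[15] N. Ohsaka and T. Matsuoka. On the (in)tractability of computing normalizing constants for the product of determinantal point processes. *ICML*, 2020.

[16] OpenAI. A fully polynomial randomized approximation scheme for perfect matchings in general graphs. Preprint, github.com/openai/math, 2026.

[17] J. Propp and D. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *J. Algorithms* 27, 1998.

[18] A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin. Probab. Comput.* 1, 1992.

[19] Random cluster model on locally tree-like graphs for all non-negative $q,w$. arXiv:2612.19358, 2026.
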